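# What does it cost not to know which LLM is better? Minimax Stochastic Optimization with Oracles of Unknown Fidelity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer of LLM-generated data sees the price of each pipeline, but not the bias it introduces downstream. Trusted data can expose that bias, at a price of its own. *How much more must one pay when the fidelities are unknown?*

We answer this question, up to logarithmic factors, for smooth strongly convex optimization in the mixed-fidelity model of Gupta and Li. The answer covers every portfolio of $\ell$ priced oracles with state-dependent noise, every noisy trusted oracle, and every set of possible bias vectors. The minimax cost is the price $c_{\rm cert}$ of one certificate plus the value of an explicit covering program. We also give a single method that knows neither the biases nor the variances of the untrusted oracles and pays $\widetilde O(\mathrm{Opt}+c_{\rm cert}+\sqrt{\ell c_0\mathrm{Opt}})$. Here $\mathrm{Opt}$ is the cost of the best fully informed algorithm, and $c_0$ is the price of a trusted call. The worst-case overhead is therefore $\sqrt\ell$, which is tight, whereas trying the oracles one at a time loses a factor $\ell$. The main tool is an accelerated method that can be audited: when it fails, polylogarithmically many trusted gradients locate an iterate at which its input was wrong.

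## 1 Introduction

Large language models now supply labels and imputed covariates for many learning problems. Gupta and Li (2026) model each such pipeline as a stochastic gradient oracle with a price, a bias and a state-dependent variance. The bias is the hardest of these to know, because a pipeline's own output does not reveal it. For unknown biases, their method trains with one oracle at a time, occasionally buys an exact gradient, and discards each oracle that fails. With $\ell$ oracles, their cost bound is
$$\widetilde O\Big(C_{\rm sw}+C_{\rm bad}+\ell^2c_{\rm cert}+\sqrt{\ell\,c_{\rm cert}C_{\rm sw}}\Big).\tag{1}$$
Here $C_{\rm sw}$ is the cost of their switching policy with known biases. The term $C_{\rm bad}$ charges a training stage to every rejected oracle, and it can be of order $\ell C_{\rm sw}$. They give no lower bound for the unknown-bias problem, and they leave noisy certification open.

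Table 1 shows how much is at stake. There are $\ell$ oracles of unit price, and an unidentified one is unbiased. Using only trusted gradients is wasteful, and so is trying the oracles in turn. In the first column the missing information turns out to be free. In the second it costs a factor $\sqrt\ell$.

**Table 1.** Worst-case costs up to logarithms. The trusted oracle is exact and has price $c_0$. The other oracles have variance $\sigma^2$, and $\sqrt{L/\mu}=\sigma^2/(\mu^2\epsilon)=\ell^2$.

| Strategy | $c_0=\ell$ | $c_0=\ell^2$ |
|---|---|---|
| Unbiased oracle identified in advance | $\ell^2$ | $\ell^2$ |
| Trusted gradients only | $\ell^3$ | $\ell^4$ |
| Train, certify and eliminate one oracle at a time | $\ell^3$ | $\ell^3$ |
| **Minimax cost (Corollary 1)** | $\ell^2$ | $\ell^{5/2}$ |

**Framework for oracles of unknown fidelity.** Let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth and $\mu$-strongly convex, with minimum $f^*$. Its minimizer $x^*$ lies in a closed convex set $X$, which contains all queries and outputs. We are given $y^0\in X$ with $\|y^0-x^*\|\le R_0$. We seek an *$\epsilon$-solution*, meaning a point $y$ with $\|y-x^*\|^2\le\epsilon$, where $\epsilon\le R_0^2/64$.

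A call to oracle $\lambda\in\{0,\dots,\ell\}$ costs $c_\lambda>0$. It returns a fresh sample $\mathcal G_\lambda(x)$ whose mean $g_\lambda(x)$ satisfies
$$\|g_\lambda(x)-\nabla f(x)\|\le\mathcal B_\lambda,\tag{2}$$
$$\mathbb E\|\mathcal G_\lambda(x)-g_\lambda(x)\|^2\le\mathcal L_\lambda[f(x)-f^*]+\sigma_{\lambda,*}^2 .\tag{3}$$
Oracle $0$ is *trusted*: it may be noisy, but $\mathcal B_0=0$. The other oracles are *sources*. Their bias vector $\mathcal B\in[0,\infty]^\ell$ is unknown, and their means need not be gradient fields. We write
$$\kappa=\frac L\mu,\qquad n_\lambda=\frac{\sigma_{\lambda,*}^2}{\mu^2\epsilon}+\frac{\mathcal L_\lambda}{\mu},\qquad c_{\rm cert}=c_0(1+n_0).$$
The exact certification module of Gupta and Li is the case $n_0=0$.

### 1.1 Contributions

- **The minimax cost with unknown bias.** Theorem 1 determines the cost, up to logarithmic factors, for arbitrary prices, variances and prior knowledge of the biases. The lower bound holds for all randomized algorithms.
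- **A square-root overhead.** Theorem 2 removes $C_{\rm bad}$ from (1), reduces $\ell^2c_{\rm cert}$ to $c_{\rm cert}$, and replaces the switching benchmark by the best informed algorithm of any kind. The remaining square-root term is unavoidable.
- **Noisy certification.** A total of $\widetilde\Theta(1+n_0)$ trusted samples is necessary and sufficient for certification. This settles the tradeoff left open by Gupta and Li, under their variance model.
- **Auditable acceleration.** We give an accelerated method whose failures can be traced to a single step, using few trusted gradients and no function values. All sources can then be tested at that step, so none needs a training run of its own.

### 1.2 Related work

**Priced oracles of known accuracy.** Our gradient estimator uses the multilevel Monte Carlo construction (Giles, 2008), which Hu et al. (2021) applied to biased optimization oracles. Paing and Jacot (2026) treat hierarchies with power-law prices and give matching bounds when accuracy is sufficiently expensive. Ardestani-Jaafari et al. (2026) allocate iterations among ordered fidelity levels. In these works the fidelity hierarchy is given. Discovering it is the problem here.

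**Untrusted sources and verification.** Optimal rates in Byzantine optimization, such as those of Shi et al. (2025), assume an honest majority. Charikar et al. (2017) and Xie et al. (2019) use trusted data to go beyond that assumption, without optimizing the cost of a priced portfolio. Our elimination rule is a form of the halving algorithm (Littlestone, 1988).

Bisecting a computation to find an error comes from refereed delegation (Canetti et al., 2013), recently extended to learning by Canetti et al. (2025). Those protocols rely on an honest party that follows the whole computation. We cannot identify such a party, and cannot afford to have every source follow the run. Carmon et al. (2017) extract a witness of nonconvexity from a failed accelerated run, using exact values and gradients along the entire trajectory.

**Optimization tools.** We use optimistic gradient steps (Rakhlin and Sridharan, 2013), acceleration through averaging (Cutkosky, 2019), and recursive regularization (Allen-Zhu, 2018; Foster et al., 2019). Our lower bound builds on the randomly revealed chains of Arjevani et al. (2023) and the bounded-slope convex chain of Woodworth et al. (2021).

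### 1.3 Notation and organization

We write $\Pi_Z$ for Euclidean projection onto $Z$, and $\mathrm{clip}_b$ for projection onto the ball of radius $b$ about the origin. Set
$$N=\lceil C_0\log(2\kappa\ell R_0^2/\epsilon)\rceil,$$
where $C_0$ is a sufficiently large universal constant. The symbols $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide a universal power of $N$. They hide no dependence on dimension, prices or variances.

Section 2 states the minimax theorem, and Section 3 draws its consequences. Section 4 develops the algorithm. The appendices contain the longer proofs.

## 2 Unknown bias: the minimax cost

We describe prior knowledge by a nonempty set $\mathcal U\subseteq[0,\infty]^\ell$ of possible bias vectors. A method should finish when that knowledge is correct, and it should not be fooled when it is wrong.

**Definition 1 (Certified method).** Consider a randomized algorithm that knows all parameters except $\mathcal B$, spends at most $C$, and either returns a point or abstains. It is *$\mathcal U$-certified* if both of the following hold.

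1. On every instance, it returns a point that is not an $\epsilon$-solution with probability at most $0.1$.
2. On every instance satisfying (2) for some $\mathcal B\in\mathcal U$, it abstains with probability at most $0.1$.

Let $\mathrm{Cost}^*(\mathcal U)$ be the infimum of the budgets $C$ that suffice for all $d$ and $X$. Define $\mathrm{Opt}(\mathcal B)$ in the same way for algorithms that are told $\mathcal B$ and need only return an $\epsilon$-solution with probability $0.8$ when (2) holds.

The answer is expressed through a parameter $m>0$, which we call the *depth*. Put
$$\mathcal A_m(\mathcal B)=\{\lambda\ge0:\mathcal B_\lambda\le\mu\sqrt{m\epsilon}\},\qquad p_\lambda(m)=c_\lambda\Big(1+\frac{n_\lambda}m\Big).$$
Near the optimum, an oracle in $\mathcal A_m(\mathcal B)$ supplies one gradient of precision $O(\mu\sqrt{m\epsilon})$ at price $p_\lambda(m)$.

**Definition 2 (Covering cost).** For $m\ge1$, let $W_m(\mathcal U)$ be the least $W$ for which there are weights $\pi_0,\dots,\pi_\ell\ge0$ such that
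$$\sum_{\lambda\in\mathcal A_m(\mathcal B)}\pi_\lambda\ge1\ \ \text{for all }\mathcal B\in\mathcal U,\qquad \sum_\lambda\pi_\lambda p_\lambda(m)\le W,\qquad \max_{\lambda:\,\pi_\lambda>0}m\,p_\lambda(m)\le W.\tag{4}$$

The weights describe a fractional shortlist that always contains a sufficiently accurate oracle. The budget must pay for one gradient from each member, and for $m$ gradients from any single member. Listing only the trusted oracle gives
$$W_m(\mathcal U)\le c_0(m+n_0)\le m\,c_{\rm cert}.\tag{5}$$

**Theorem 1 (Minimax cost).** *For every portfolio and every nonempty $\mathcal U$,*
$$\frac{\Psi(\mathcal U)}{2\cdot10^5}\le\mathrm{Cost}^*(\mathcal U)\le\widetilde O\big(\Psi(\mathcal U)\big),\qquad\text{where}\quad\Psi(\mathcal U)=c_{\rm cert}+\sup_{1\le m\le\sqrt\kappa}W_m(\mathcal U).$$

The upper bound is proved in Section 4.4. The lower bound follows from the next proposition, with (5) covering $m<m_*:=2304$.

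**Proposition 1 (Lower bounds).** *Suppose an algorithm with budget $C$ returns an $\epsilon$-solution with probability at least $0.8$ whenever (2) holds for some $\mathcal B\in\mathcal U$. Then $W_m(\mathcal U)\le10^5C$ for all $m\in[m_*,\sqrt\kappa]$. If the algorithm is $\mathcal U$-certified, then also $c_{\rm cert}\le30C$.*

*Proof sketch.* We build a chain of $\Theta(m)$ hidden directions. The part of the gradient that reveals the next direction has norm at most $\mu\sqrt{m\epsilon}$. A source outside $\mathcal A_m(\mathcal B)$ can omit this part. Any other oracle can reveal it with probability only $c_\lambda/p_\lambda(m)$. Now run the algorithm with all inexpensive sources omitting it. Its expected query counts must define a feasible solution of (4), since otherwise some $\mathcal B\in\mathcal U$ defeats it. The bound on $c_{\rm cert}$ is a testing argument. Appendix A gives the full proof. ∎

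## 3 When is an unverified LLM worth paying for?

We first evaluate the formula for sources that look alike.

**Corollary 1 (One good source among $\ell$).** *Suppose $c_\lambda=c$ and $n_\lambda=n$ for all $\lambda\ge1$. Let $\mathcal U$ consist of the vectors with at least one zero entry. Then*
$$\mathrm{Cost}^*(\mathcal U)=\widetilde\Theta\Big(c_{\rm cert}+\min\Big\{c_0\sqrt\kappa,\ \ c(\sqrt\kappa+n+\ell)+\sqrt{\ell\,c_0\,c\,n}\Big\}\Big).$$

*Proof.* If $\pi_0=0$, then (4) forces $\pi_\lambda\ge1$ for every source. Hence
$$W_m=\min\{c_0(m+n_0),\ c(1+n/m)\max(m,\ell)\}.$$
Up to constant factors, $\Psi$ therefore equals
$$c_{\rm cert}+\sup_m\min\{c_0m,\ c(m+n+\ell)+\ell cn/m\}.$$
The upper bound follows from $\min\{c_0m,\ell cn/m\}\le\sqrt{\ell c_0cn}$. For the lower bound, evaluate at $m=\sqrt\kappa$ and at the point of $[1,\sqrt\kappa]$ nearest to $\sqrt{\ell cn/c_0}$. ∎

**The certification–screening tradeoff.** A further $m$ trusted calls can correct a bias as large as $\mu\sqrt{m\epsilon}$. The sources then need to be screened only at that coarser precision, which costs $\ell c(1+n/m)$. Balancing this against $c_0m$ gives the square root. In particular, $\ell$ never multiplies $\sqrt\kappa$.

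The same balance can be achieved without prior knowledge.

**Theorem 2 (The price of unknown fidelity).** *There is an algorithm that knows nothing about the sources except their prices and has the following property. On every instance, with probability at least $0.9$, it returns an $\epsilon$-solution after spending*
$$\widetilde O\Big(\mathrm{Opt}+c_{\rm cert}+\sqrt{\ell\,c_0\,\mathrm{Opt}}\Big)\le\widetilde O(\sqrt\ell)\,(\mathrm{Opt}+c_{\rm cert}).$$
*Here $\mathrm{Opt}=\mathrm{Opt}(\mathcal B)$ is computed from any parameters for which (2) and (3) hold. The factor $\sqrt\ell$ is optimal up to logarithms, even when all variances are known and the trusted oracle is exact.*

*Proof of optimality.* Use the second column of Table 1, with $R_0^2=64\epsilon$. Theorem 1 for the set $\{\mathcal B\}$ gives $\mathrm{Opt}(\mathcal B)+c_{\rm cert}=\widetilde O(\ell^2)$ whenever some source is unbiased. An algorithm with overhead $A$, stopped at budget $\widetilde O(A\ell^2)$, is then certified for the set in Corollary 1. That corollary gives $A=\widetilde\Omega(\sqrt\ell)$. ∎

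The upper bound is proved in Section 4.4.

**The two extremes.** If $c_0\le\mathrm{Opt}/\ell$, unknown fidelity costs only logarithmic factors and a certificate. If instead $n_0\ge\sqrt\kappa$, then (5) gives $\Psi\le2c_{\rm cert}$ using the trusted oracle alone. Checking a solution is then as expensive as finding one. In that regime even free sources improve the worst-case certified cost by at most logarithmic factors.

## 4 Audited committees: a matching meta-algorithm

The method keeps a list of oracles for each precision and trains on the median answers of small random committees. When training fails, it finds an iterate at which the committees were wrong. It tests every listed oracle there, which removes a constant fraction of some list.

**Parameters.** Let $\delta=N^{-4}$ and $S=\lceil\log_2\kappa\rceil$. Let $T=4^J=2^K$ be the least power of four with $\delta^2T^2\ge12\kappa$. For $j=0,\dots,J$, put
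$$b_j=2^jN^{-8},\qquad m_j=\min\{b_j^2,\sqrt\kappa\}.$$
Then $4^j\le N^{16}m_j$. We choose $C_0$ so large that $K$, $S+2$, $8\ln(\ell+1)+1$ and the number of stages below are all at most $N/100$. We also choose it so that $e^{N/512}$ dominates each fixed polynomial in $N,\kappa,\ell$ that occurs in the proofs.

**Stages.** A stage at scale $\rho$ reduces the bound on $f-f^*$ from $\mu\rho^2$ to $\mu\rho^2/2$. We use $\rho^2=2^i\epsilon$ for $i=\lceil\log_2(\kappa R_0^2/\epsilon)\rceil,\dots,0$. The last stage therefore produces an $\epsilon$-solution.

Within a stage, we measure lengths, gradients and values in units of $\rho$, $\mu\rho$ and $\mu\rho^2$. Write $\Delta=f-f^*$. In these units:

- $f$ is $1$-strongly convex and $\kappa$-smooth;
- oracle $\lambda$ has variance at most $n_\lambda\max\{1,\Delta(x)\}$;
- oracles in $\mathcal A_m(\mathcal B)$ have bias at most $\sqrt m$.

Smoothness also gives
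$$\Delta(x')\le2\Delta(x)+\kappa\|x'-x\|^2.\tag{6}$$

**Medians and trusted measurements.** Following Nemirovski and Yudin (1983), the *median* of $N$ vectors is the one that centers the smallest ball containing more than half of them. Suppose each vector independently lies within $s$ of a target with probability at least $3/4$. By Hoeffding's inequality and the triangle inequality, the median lies within $3s$, except with probability $e^{-N/8}$.

A *trusted measurement* $\widetilde\nabla f(x)$ is the median of $N$ means, each of $\lceil36N^{28}(1+n_0)\rceil$ trusted calls. It costs $\widetilde O(c_{\rm cert})$. Except with probability $e^{-N/8}$,
$$\|\widetilde\nabla f(x)-\nabla f(x)\|\le N^{-14}\max\{1,\Delta(x)\}.\tag{7}$$
In particular, the error is at most $N^{-9}$ when $\Delta(x)\le N^5$.

Every randomized step below has a similar failure event, with small probability conditional on the past. The *good event* is that none of these failures occurs. We bound its probability in Theorem 3.

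### 4.1 Committees and audits

For each level $j$, the method holds a list $P_j$ of at most $\ell+1$ *entries* $(\lambda,p)$ with $p\ge c_\lambda$. An entry *answers* a query with the mean of $\lceil32N^3p/c_\lambda\rceil$ calls to oracle $\lambda$, at cost at most $33N^3p$. It is *faithful* if $\lambda\in\mathcal A_{m_j}(\mathcal B)$ and $p\ge p_\lambda(m_j)$.

When $m_j<1$, we always take $P_j=\{(0,p_0(m_j))\}$. The other lists *have budget $W$* if
$$\sum_{(\lambda,p)\in P_j}p\le W\qquad\text{and}\qquad m_jp\le W\ \text{ for every }(\lambda,p)\in P_j .\tag{8}$$

The *committee answer* $M_j(x)$ is the median of the answers of $N$ entries drawn independently and uniformly from $P_j$. A *record* is a point $x$ together with one stored answer $\hat g=M_J(x)$. A *correction* for this record is
$$\xi=\sum_{j=0}^{J-1}4^{J-j}\beta_j\,\mathrm{clip}_{36b_j}\big(M_j(x)-M_{j+1}(x)\big),\qquad\beta_j\sim\mathrm{Bernoulli}(4^{j-J}).$$
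In this formula $M_J(x)$ is the stored $\hat g$. All other variables are fresh and independent, and a committee is consulted only when a nonzero term needs it.

Put $h=\hat g+\mathbb E\xi$, with the expectation taken conditionally on the record. Whatever the sources do, clipping and Minkowski's inequality give
$$\mathbb E\|\xi\|^2\le(36Jb_J)^2\le\delta^2T/N^6,\qquad\|h-\hat g\|\le\delta\sqrt T.\tag{9}$$
The record is *false* if $\|h-\nabla f(x)\|>\delta$.

To *audit* a record, take a trusted measurement at $x$ and collect $N$ answers from every entry of every list. Mark an entry of $P_j$ if more than $N/16$ of its answers are farther than $3b_j$ from the measurement. If more than one eighth of some list is marked, delete the marked entries and *abort* the current attempt at the stage. Otherwise change nothing. The lists are thus fixed during each attempt.

**Lemma 1 (Audits).** *On the good event, an audit at a point with $\Delta(x)\le N^3$ marks no faithful entry, and it aborts if the record is false.*

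*Proof.* An answer of a faithful entry has bias at most $b_j$ and variance at most $b_j^2/32$. It lies within $2b_j$ of $\nabla f(x)$ with probability at least $31/32$. By (7) and Hoeffding's inequality, the entry is marked with probability at most $e^{-N/512}$.

Call an entry of $P_j$ *unreliable* if its answer is farther than $4b_j$ from $\nabla f(x)$ with probability greater than $1/8$. Such an entry is marked except with probability $e^{-N/128}$. So the audit aborts if more than one eighth of some list is unreliable.

Otherwise, each committee member is within $4b_j$ with probability at least $(7/8)^2>3/4$. Each $M_j(x)$ is then within $12b_j$, except with probability $e^{-N/8}$. This applies to the stored $\hat g$, whose failure event we count when the record is created. If all fresh committees are also this accurate, no clipping occurs, and $\hat g$ plus the clipped differences equals $M_0(x)$. In every case that sum is within $48b_J$ of $\nabla f(x)$. Hence
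$$\|h-\nabla f(x)\|\le12b_0+48b_JJe^{-N/8}\le\delta,$$
and the record is not false. ∎

### 4.2 Checkpointed acceleration: an auditable subroutine

Call $(\phi,x_0,D)$ a *valid input* if:

- $\phi$ is $f$ plus a known nonnegative convex quadratic, and $\phi$ is $3\kappa$-smooth;
- $x_0\in X$ and $\phi(x_0)\le f^*+2$;
- $0<D\le16$.

Let $Z=\{x\in X:\|x-x_0\|\le D/2\}$. We have $\Delta\le\phi-f^*$. Since $\|\nabla\phi(x_0)\|^2\le12\kappa$, we also have $\|\nabla\phi\|\le30\kappa$ on $Z$. We add the known gradient of the quadratic to each $\hat g$, $h$ and trusted measurement. Let $\nu(t)$ be the largest $i$ such that $2^i$ divides $t$.

**Algorithm 1: $\mathsf{Run}(\phi,x_0,D)$**

1. Set $w=\delta TD$, $\eta=D/(\delta T)$ and $\hat z_0=x_0$. Create a record $(x_0,\hat g_0)$.
2. For $t=1,\dots,T$:
   - Set $z_t=\Pi_Z(\hat z_{t-1}-\eta\hat g_{t-1})$.
   - Let $x_t$ be the convex combination determined by
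$$z_t-x_t=w\Big[(x_t-x_{t-1})+\sum_{i=0}^{\nu(t)}(x_t-x_{t-2^i})\Big].\tag{10}$$
   - Create a record $(x_t,\hat g_t)$ and draw a correction $\xi_t$.
   - Set $\hat z_t=\Pi_Z(\hat z_{t-1}-\eta(\hat g_t+\xi_t))$.
3. Return $\bar x=T^{-1}\sum_{t=1}^Tx_t$.

Ordinary acceleration ties $x_t$ only to $x_{t-1}$. Rule (10) ties the two ends of every dyadic interval. This matters because a few trusted gradients determine $\phi(x_b)-\phi(x_a)$ only up to a fraction of the Bregman divergence between the two points. The extra tie supplies exactly this much slack, on every interval that a bisection can visit.

To make this precise, fix points $x,x'$ and an integer $n\ge2$. Put $\psi(s)=\phi(x+s(x'-x))$ and $q=1-1/n$, and define
$$\Sigma_n(x,x')=\sum_{i\ge0}q^i\psi'(q^i).$$
Since $\psi'$ is nondecreasing, the upper and lower Riemann sums on the grid $(q^i)$ give
$$n[\phi(x')-\phi(x)]\le\Sigma_n(x,x')\le(n-1)[\phi(x')-\phi(x)]+\langle\nabla\phi(x'),x'-x\rangle.\tag{11}$$

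Consider the binary tree of dyadic integer intervals with root $(0,T]$. For an interval $I=(a,b]$ of length $2^k$, let $\bar x_I$ be the mean of its iterates, and set
$$\Lambda(I)=\Sigma_{k+2}(x_a,x_b)+\sum_{i=k+1}^{\nu(b)}\langle\nabla\phi(x_b),x_b-x_{b-2^i}\rangle .$$
The last sum is empty for the root and for every left child. The *deficit* of $I$ against a comparator $u\in Z$ is
$$\mathsf{Def}_u(I)=w\Lambda(I)+\sum_{t\in I}\Big[\langle\nabla\phi(u),x_t-u\rangle-\langle h_t,z_t-u\rangle+\eta\|\hat g_t-\hat g_{t-1}\|^2\Big].$$

**Lemma 2 (Deficits).** *For a valid input, the following statements hold.*

*(a) If $I$ has children $I'$ and $I''$, then $\mathsf{Def}_u(I)\le\mathsf{Def}_u(I')+\mathsf{Def}_u(I'')$.*

*(b) If neither record $t-1$ nor record $t$ is false, then $\mathsf{Def}_u((t-1,t])\le33\delta D$.*

*(c) Except with probability $3N^{-6}$, the root and all left children $I=(a,b]$, with $|I|=2^k$, satisfy for every $u\in Z$*
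$$\mathsf{Def}_u(I)\ge\delta TD\big[(k+2)(\phi(x_b)-\phi(x_a))-6\big]+|I|\langle\nabla\phi(u),\bar x_I-u\rangle.$$

*(d) Let $I=(a,b]$ be a left child, and suppose $\Delta\le N^5$ at $x_a$, $x_b$ and $u$. Then $N^2+1$ trusted measurements and $T$ fresh corrections give an estimate of $\mathsf{Def}_u(I)$. Its error is at most $2\delta D|I|$, unless (7) fails or a further event of probability at most $N^{-6}$ occurs.*

The proof is in Appendix B.1.

Faulty sources can push the iterates to points where the state-dependent noise is large. The next lemma lets us avoid relying on measurements at such points. It is proved in Appendix B.2.

**Lemma 3 (Probe).** *For a valid input, there is a procedure $\mathsf{Probe}(x')$, defined for $x'\in Z$, that uses at most $2N+1$ trusted measurements. On the good event, it returns $u\in Z$ with $\Delta(u)\le N^5$ such that either $u=x'$ or $\langle\nabla\phi(u),x'-u\rangle\ge N^3$.*

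**Algorithm 2: $\mathsf{Check}(u)$, applied to a completed run**

1. Set $I=(0,T]$.
2. While $I$ has length $2^k>1$, let $I'=(a,c]$ be its left child and put $u'=\mathsf{Probe}(\bar x_{I'})$.
   - If $\mathsf{Probe}(x_c)\ne x_c$, set $(I,u)\leftarrow(I',u')$.
   - Otherwise estimate $\mathsf{Def}_u(I')$ and $\mathsf{Def}_{u'}(I')$. If either estimate exceeds $(31+4k)\delta D|I'|$, move to $I'$ with the corresponding comparator. If neither does, move to the right child and keep $u$.
3. At the leaf $(t-1,t]$, audit records $t-1$ and $t$.

**Proposition 2 (Auditing a run).** *Suppose the input is valid, $u\in Z$ and $\Delta(u)\le N^5$. On the good event, $\mathsf{Check}(u)$ audits only points with $\Delta\le N^3$. If it does not abort, then its initial comparator satisfies*
$$\langle\nabla\phi(u),\bar x-u\rangle\le D/N^3.\tag{12}$$

*Proof.* **1°. The audited points have small gaps.** We show by induction that the left endpoint of the current interval satisfies
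$$\phi(x_a)\le\phi(x_0)+N(K-k)\le f^*+N^2.$$
This bound and Lemma 3 ensure that Lemma 2(d) applies to every estimate. The left endpoint changes only on a move to the right. In that case $\mathsf{Def}_{u'}(I')\le(33+4K)\delta DT$. Lemma 3 gives $\langle\nabla\phi(u'),\bar x_{I'}-u'\rangle\ge0$. Lemma 2(c) therefore gives $\phi(x_c)-\phi(x_a)\le39+4K\le N$, as required.

At the leaf, each $t-2^i$ with $i\le\nu(t)$ is the left endpoint of a visited interval. By (10), $x_t$ is within $D/w=1/(\delta T)$ of a convex combination of the corresponding iterates. Convexity and (6) give $\Delta(x_t)\le2N^2+1\le N^3$.

**2°. A large deficit reaches a leaf.** Suppose the root has deficit greater than $(33+4K)\delta DT$. We claim that
$$\mathsf{Def}_u(I)>(33+4k)\delta D|I|$$
holds throughout, for the current interval and comparator. There are three cases.

- If $\mathsf{Probe}(x_c)\ne x_c$, convexity gives $\phi(x_c)\ge f^*+N^3$. Lemma 2(c) and part 1° then give $\mathsf{Def}_{u'}(I')>N\delta DT$.
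- If an estimate exceeds the threshold, the corresponding deficit exceeds $(33+4(k-1))\delta D|I'|$.
- Otherwise $\mathsf{Def}_u(I')\le(33+4k)\delta D|I'|$, and Lemma 2(a) proves the claim for the right child.

At the leaf, Lemma 2(b) shows that an audited record is false. By Lemma 1, the check aborts.

So if there is no abort, the root deficit is at most $(33+4K)\delta DT$. Apply Lemma 2(c) with $\phi(x_T)-\phi(x_0)\ge-2$. This gives $\langle\nabla\phi(u),\bar x-u\rangle\le(43+6K)\delta D\le D/N^3$. ∎

### 4.3 Combining the audits with recursive regularization

A check needs an explicit comparator, and $x^*$ is unknown. Recursive regularization removes this difficulty, because each run supplies a comparator for the preceding one. Subscripts on $\mathsf{Check}$ and $\mathsf{Probe}$ indicate the run to which they apply.

**Algorithm 3: one attempt at a stage, started from $y_0$**

1. Set $\phi_0=f$. For $s=0,\dots,S$:
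   - Put $D_s=2^{4-s}$ and $y_{s+1}=\mathsf{Run}(\phi_s,y_s,D_s)$.
   - Call $\mathsf{Check}_s(\mathsf{Probe}_s(y_{s+1}))$.
   - For $i=1,\dots,N$, call $\mathsf{Check}_s(u_{s,i})$, where $u_{s,i}=y_{s+1}+2^{-i}(y_s-y_{s+1})$.
   - If $s\ge1$, call $\mathsf{Check}_{s-1}(u_{s,1})$.
   - Set $\phi_{s+1}(x)=\phi_s(x)+2^{s-1}\|x-y_{s+1}\|^2$.
2. Put $y=y_{S+1}$. Let $v$ minimize $\langle\widetilde\nabla f(y),v\rangle$ over $\{v\in X:\|v-y\|\le2\}$.
3. Call $\mathsf{Check}_S\big(y+N^{-3/2}2^{-S}(v-y)\big)$ and return $y$.

**Proposition 3 (One attempt).** *Suppose $\Delta(y_0)\le1$. On the good event, Algorithm 3 deletes no faithful entry, and it either aborts or returns $y$ with $\Delta(y)\le1/2$.*

*Proof.* Write $\tau=N^{-3/2}$. We verify by induction that every run and check before an abort satisfies the hypotheses of Proposition 2. The claim about faithful entries then follows from Lemma 1.

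**1°. Values.** Suppose run $s$ has a valid input. If its first check passes, (12) rules out the second alternative of Lemma 3. Hence $\Delta(y_{s+1})\le N^5$. By convexity, every $u_{s,i}$ is then an allowed comparator. With $u_{s,0}=y_s$, convexity and (12) give
$$\phi_s(u_{s,i})-\phi_s(u_{s,i-1})\le\langle\nabla\phi_s(u_{s,i}),y_{s+1}-u_{s,i}\rangle\le D_s/N^3.$$
The remaining segment to $y_{s+1}$ adds at most $30\kappa2^{-N}D_s$. Thus
$$\phi_{s+1}(y_{s+1})=\phi_s(y_{s+1})\le\phi_s(y_s)+2D_s/N^2.$$
Since $\sum_sD_s\le32$, all these values are at most $f^*+2$. For $s\le S$, the function $\phi_s$ has smoothness at most $\kappa+2^S\le\min\{3\kappa,2^{S+1}\}$. So the next input is valid.

**2°. Distances.** We claim that
$$\|y_1-y_0\|\le4,\qquad\|y_{s+1}-y_s\|\le20\tau2^{-s}\quad(s\ge1).$$
The first bound follows from part 1° and strong convexity.

For $s\ge1$, let $u=u_{s,1}$ be the midpoint of $y_s$ and $y_{s+1}$. By induction, $\|u-y_{s-1}\|\le2^{3-s}+2^{2-s}\le D_{s-1}/2$. So $u$ is also an allowed comparator for run $s-1$. Add (12) for runs $s-1$ and $s$. The terms in $\nabla\phi_{s-1}(u)$ cancel, leaving
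$$2^{s-3}\|y_{s+1}-y_s\|^2\le48\tau^22^{-s}.$$
This proves the claim.

**3°. The output.** Let $u$ be the last comparator. It lies in the domain of run $S$ by part 2°, and $\Delta(u)\le5$ by (6). Its check gives $\langle\nabla\phi_S(u),y-v\rangle\le16\tau$. Moreover,
$$\|\nabla\phi_S(u)-\nabla f(y)\|\le2^{S+1}\|u-y\|+\sum_{s<S}2^s\|y-y_{s+1}\|\le(4+20S)\tau.$$
Since $\Delta(y)\le2$, we have $\|x^*-y\|\le2$. The choice of $v$ and (7) now give
$$\Delta(y)\le\langle\nabla f(y),y-x^*\rangle\le\langle\nabla f(y),y-v\rangle+4N^{-9}\le(24+40S)\tau+4N^{-9}\le\tfrac12.\qquad∎$$

The *meta-algorithm* goes through the stages in order. After an abort, it repeats the current stage from the same starting point with the reduced lists. It abstains if a list is empty, or if the next call would exceed a spending cap.

**Theorem 3 (Audited optimization).** *Suppose the initial lists have budget $W$. With a spending cap of $\widetilde O(W+c_{\rm cert})$, the following holds with probability at least $1-3/N$. Any point returned is an $\epsilon$-solution, and the method does not abstain if every initial list contains a faithful entry.*

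*Proof.* Each abort shrinks some list by a factor of at least $8/7$. There are thus at most $(J+1)(8\ln(\ell+1)+1)$ aborts, and at most $N^2$ attempts. Each attempt has at most $N$ runs and $N^2$ checks. Each check makes at most $2K$ estimates.

The failure events in Lemma 2(c) and (d) have total probability at most $(3N^3+2KN^4)N^{-6}\le1/N$. There are at most $N^{O(1)}(T+\ell)$ other failure events, each of probability at most $e^{-N/512}$. So the good event has probability at least $1-2/N$. On that event, Proposition 3 proves both claims for the method without a cap.

It remains to bound the cost. The method creates at most $N^{O(1)}T$ records and corrections. Each consults committee $j$ with probability at most $2\cdot4^{j-J}$. The expected number of such consultations is therefore $\widetilde O(4^j)=\widetilde O(m_j)$. By (8), they cost $\widetilde O(W)$ when $m_j\ge1$. When $m_j<1$, they cost $\widetilde O(c_{\rm cert})$, because $p_0(m_j)\le N^{16}c_{\rm cert}$.

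There are also $N^{O(1)}$ audits and trusted measurements, each costing $\widetilde O(W+c_{\rm cert})$. Set the cap at $N$ times the resulting bound on the expected cost, and apply Markov's inequality. ∎

### 4.4 Which oracles should be listed?

**Proof of the upper bound in Theorem 1.** For each $j$ with $m_j\ge1$, take optimal weights $\pi$ in (4) at depth $m_j$. Put $(\lambda,p_\lambda(m_j))$ in $P_j$ independently with probability $\min\{1,N\pi_\lambda\}$.

For any fixed $\mathcal B\in\mathcal U$, this list contains a faithful entry with probability at least $1-e^{-N}$. Its expected total price is at most $N\Psi$. Hence all lists have budget $N^3\Psi$ with probability at least $1-1/N$. Abstain if they do not, and otherwise apply Theorem 3. ∎

**Proof of the upper bound in Theorem 2.** Run the meta-algorithm with $W=2^ic_{\rm cert}$ for $i=0,\dots,\lceil\log_2\sqrt\kappa\rceil$, and stop at the first output. At a level with $m=m_j\ge1$, choose the list as follows.

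- If $c_0(m+n_0)\le W$, list only $(0,p_0(m))$.
- Otherwise put $p=W/\max\{m,\ell\}$, and list $(\lambda,p)$ for every source with $c_\lambda\le p$.

These lists have budget $W$, and they use only the prices of the sources. In the last round every list consists of the trusted oracle. There are at most $N/100$ rounds, so Theorem 3 holds in all of them with probability at least $0.9$.

Put $C=10^5\,\mathrm{Opt}$. We claim that every list contains a faithful entry once
$$W\ge m_*c_{\rm cert}+C+\sqrt{2\ell c_0C}.$$
Only lists of the second kind need an argument. For these, $m>m_*$ and $c_0m>W/2$. Proposition 1 with $\mathcal U=\{\mathcal B\}$ gives some $\lambda\in\mathcal A_m(\mathcal B)$ with $mp_\lambda(m)\le C\le W$. In particular $\lambda\ne0$. Also,
$$\ell p_\lambda(m)\le\ell C/m\le2\ell c_0C/W\le W.$$
Thus $p_\lambda(m)\le p$, so this source is listed and faithful. Summing the geometrically increasing spending caps completes the proof. ∎

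## 5 Concluding remarks

Certified optimization with unknown fidelities has three unavoidable costs: one certificate, one inspection of a shortlist at each precision, and the use of a suitable oracle from each shortlist. Up to logarithmic factors, there are no others. In particular, rejecting a source does not require training with it.

The results concern rates. Our logarithmic factors are large and have not been optimized, and we make no claim of practical efficiency. The lower bounds allow the dimension to grow and use noise concentrated in one direction at each point, so stronger covariance assumptions could make certification cheaper. As in the model of Gupta and Li, each source has a fixed response distribution. Suppliers that recognize audits and change their behavior would need a separate analysis.

## Appendix A. Proof of Proposition 1

Rescale so that $\mu=1$, and write $r=\sqrt\epsilon$. Take $y^0=0$, and let $X$ be the ball of radius $R_0\ge8r$ about the origin.

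**1°. A chain with weak links.** Fix $m\in[m_*,\sqrt\kappa]$. Let $k=2\lfloor m/2304\rfloor$, so that $m/2304\le k\le m/1152$. Put
$$a=6r/\sqrt k,\qquad b=4ka,\qquad\zeta=a/(8k).$$
Define $\psi$ by $\psi(0)=0$ and $\psi'(s)=\min\{b,16k^2(s-\zeta)_+\}$. This function is convex and nonnegative. Its final linear piece gives $\psi(s)\ge b(s-a/(4k))$ for all $s$.

For orthonormal vectors $u_1,\dots,u_k$, set $u_0=0$, $\alpha_0=a$ and $\alpha_i=\langle u_i,x\rangle$. Let
$$f(x)=\tfrac12\|x\|^2+\sum_{i=1}^k\psi(\alpha_{i-1}-\alpha_i).$$
This function is $1$-strongly convex, with smoothness at most $1+64k^2\le\kappa$. Evaluating it at $a\sum_iu_i$ gives $f^*\le18r^2$. Hence $\|x^*\|\le6r$.

If $\alpha_j\le a/2$ for some $j$, the first $j$ terms of the sum total at least $b(a/2-a/4)=36r^2$. Therefore
$$\alpha_j\le a/2\ \text{ for some }j\quad\Longrightarrow\quad f(x)-f^*\ge18r^2.\tag{13}$$
In particular, all the $\alpha_j$ exceed $a/2$ at $x^*$.

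Let $j(x)$ be the largest $j\ge0$ with $|\alpha_j|>\zeta/2$. If $j(x)\le k/2$, then
$$\|x-x^*\|\ge\sqrt{k/2}\,(a/2-a/16)>r.\tag{14}$$

**2°. Silent and revealing oracles.** Write $v_i(x)=\psi'(\alpha_{i-1}-\alpha_i)(u_{i-1}-u_i)$, and set $v_{k+1}=0$. Then $\|v_i\|^2\le2b^2\le mr^2$. With $j=j(x)$, the terms with $i\ge j+2$ vanish. Thus
$$\nabla f(x)=g^-(x)+v_{j+1}(x),\qquad g^-(x)=x+\sum_{i\le j}v_i(x).$$

A *silent* oracle returns $g^-(x)$. It has variance zero and bias at most $r\sqrt m$.

A *revealing* oracle $\lambda$ returns $g^-(x)+\beta v_{j+1}(x)/q_\lambda$, where $q_\lambda=c_\lambda/p_\lambda(m)$ and $\beta\sim\mathrm{Bernoulli}(q_\lambda)$. We call the outcome $\beta=1$ a *success*. This oracle is unbiased. Its variance is zero if $j=k$, and otherwise at most $mr^2(1/q_\lambda-1)=r^2n_\lambda$. By (13), it satisfies (3).

**3°. A null experiment.** Let $W=10^5C$, and call $\lambda$ *cheap* if $mp_\lambda(m)\le W$. If oracle $0$ is cheap, then $W_m\le W$ by (5). Assume it is not. Run the algorithm with all cheap oracles silent, all other oracles revealing, and a uniformly random orthonormal frame $(u_i)$.

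Let $Q_\lambda$ count the calls to oracle $\lambda$. The expected number of successes is
$$\sum_{\lambda\text{ not cheap}}q_\lambda\,\mathbb EQ_\lambda\le Cm/W.$$
By Markov's inequality, there are more than $k/2$ successes with probability at most $0.1$.

Let $x_t$ be the $t$-th query, counting the output as a final query. Let $s_t$ be the number of earlier successes, capped at $k$. We claim that for large $d$, with probability at least $0.9$, we have $j(x_t)\le s_t$ for all $t$.

To see this, run a copy of the experiment in which $j(x_t)$ is replaced by the largest $j\le s_t$ with $|\alpha_j|>\zeta/2$. In the copy, $x_t$ is determined by the earlier coins, the algorithm's randomness and $u_1,\dots,u_{s_t}$. Conditional on these, each remaining $u_i$ is a uniform unit vector in the orthogonal complement. So for $i>s_t$,
$$\mathbb P\big(|\langle u_i,x_t\rangle|>\zeta/2\big)\le\frac{4R_0^2}{\zeta^2(d-k)}.$$
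There are at most $1+C/\min_\lambda c_\lambda$ queries. For large $d$, a union bound shows that none of these events occurs, with probability at least $0.9$. In that case the copy coincides with the experiment, which proves the claim.

By (14), the algorithm returns an $\epsilon$-solution in the null experiment with probability at most $0.2$.

**4°. The query counts form a cover.** Put $\pi_\lambda=10q_\lambda\mathbb EQ_\lambda$ for cheap $\lambda$, and $\pi_\lambda=0$ otherwise. Then $\sum_\lambda\pi_\lambda p_\lambda(m)\le10C\le W$. The last condition of (4) holds by the definition of cheap.

Suppose the first condition fails for some $\mathcal B\in\mathcal U$. Change the cheap oracles in $\mathcal A_m(\mathcal B)$ from silent to revealing. The resulting instance satisfies (2) for $\mathcal B$, because each oracle that remains silent has $\mathcal B_\lambda>r\sqrt m$.

The new run can be coupled to agree with the null experiment until a changed oracle has a success. That happens with probability at most $\sum_{\lambda\in\mathcal A_m(\mathcal B)}\pi_\lambda/10<0.1$. So the algorithm returns an $\epsilon$-solution with probability at most $0.3$, a contradiction. Hence (4) holds, and $W_m(\mathcal U)\le10^5C$.

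**5°. The cost of a certificate.** Now let the algorithm be $\mathcal U$-certified. It makes at most $M=\lfloor C/c_0\rfloor$ trusted calls. Take $d>10M$.

First let $f=\frac12\|x\|^2$, and let every oracle return $x$. This instance satisfies (2) for every $\mathcal B$. The algorithm therefore returns a point within $r$ of the origin with probability at least $0.8$.

Consider the $d$ disjoint balls of radius $r$ about the points $3re_i$, where $e_i$ are the coordinate vectors. For some $i$, the probability of a trusted call in the $i$-th ball is at most $0.1$.

Now replace the objective by $\frac12\|x-3re_i\|^2$, and let the sources still return $x$. Inside the $i$-th ball, let the trusted oracle be exact. Outside it, let the trusted oracle return $x-3r\beta e_i/q$, where $\beta\sim\mathrm{Bernoulli}(q)$ and $1/q=1+n_0/18$. This oracle is unbiased. Outside the ball its variance is $r^2n_0/2$ and the gap is at least $r^2/2$, so (3) holds.

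The two runs can be coupled to agree except with probability $0.1+Mq$. A point within $r$ of the origin is not an $\epsilon$-solution of the second instance. Definition 1 therefore requires $0.7-Mq\le0.1$. Hence $M\ge(1+n_0)/30$, which gives $c_{\rm cert}\le30C$. ∎

## Appendix B. Proofs in Section 4

### B.1 Proof of Lemma 2

Write $\gamma_t=\nabla\phi(x_t)$.

**1°. Part (a).** Let $I=(a,b]$ have length $2^k$ and midpoint $c$. By (11),
$$\begin{aligned}\Sigma_{k+2}(x_a,x_b)&\le(k+1)[\phi(x_b)-\phi(x_a)]+\langle\gamma_b,x_b-x_a\rangle\\&\le\Sigma_{k+1}(x_a,x_c)+\Sigma_{k+1}(x_c,x_b)+\langle\gamma_b,x_b-x_a\rangle.\end{aligned}$$
The last inner product is the term $i=k$ in $\Lambda((c,b])$. Hence $\Lambda(I)\le\Lambda(I')+\Lambda(I'')$. The rest of the deficit is additive.

**2°. Part (b).** Since $\phi$ is convex and $3\kappa$-smooth on $\mathbb R^d$,
$$\phi(x_t)-\phi(x_{t-1})\le\langle\gamma_t,x_t-x_{t-1}\rangle-\frac{\|\gamma_t-\gamma_{t-1}\|^2}{6\kappa}.$$
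Combining this with (10), and with (11) for $n=2$, gives
$$w\Lambda((t-1,t])\le\langle\gamma_t,z_t-x_t\rangle-\frac w{6\kappa}\|\gamma_t-\gamma_{t-1}\|^2.$$
Monotonicity of $\nabla\phi$ gives $\langle\nabla\phi(u),x_t-u\rangle\le\langle\gamma_t,x_t-u\rangle$.

By (9), a record that is not false has $\|\hat g-\nabla\phi(x)\|\le2\delta\sqrt T$. Therefore
$$\eta\|\hat g_t-\hat g_{t-1}\|^2\le2\eta\|\gamma_t-\gamma_{t-1}\|^2+32\delta D.$$
The choice of $T$ ensures that $2\eta\le w/(6\kappa)$. Adding these bounds, the deficit is at most
$$\langle\gamma_t-h_t,z_t-u\rangle+32\delta D\le33\delta D.$$

**3°. Part (c).** Put $H_t=\hat g_t+\xi_t$. The optimality conditions of the two projections give
$$2\eta\langle H_t,\hat z_t-u\rangle\le\|\hat z_{t-1}-u\|^2-\|\hat z_t-u\|^2-\|\hat z_t-\hat z_{t-1}\|^2,$$
$$2\eta\langle\hat g_{t-1},z_t-\hat z_t\rangle\le\|\hat z_t-\hat z_{t-1}\|^2-\|z_t-\hat z_t\|^2.$$
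Add them, and apply Young's inequality to $\langle H_t-\hat g_{t-1},z_t-\hat z_t\rangle$. This yields
$$\langle H_t,z_t-u\rangle\le\frac{\|\hat z_{t-1}-u\|^2-\|\hat z_t-u\|^2}{2\eta}+\eta\|\hat g_t-\hat g_{t-1}\|^2+\eta\|\xi_t\|^2.$$

The vectors $\omega_t=H_t-h_t$ are martingale differences, and $z_t$ is fixed before $\xi_t$ is drawn. By (9), Doob's maximal inequality and Markov's inequality, each of the following bounds fails with probability at most $N^{-6}$:
$$\max_s\Big|\sum_{t\le s}\langle\omega_t,z_t-x_0\rangle\Big|\le\delta TD,\qquad\max_s\Big\|\sum_{t\le s}\omega_t\Big\|\le\delta T,\qquad\sum_{t\le T}\|\xi_t\|^2\le\delta^2T^2.$$
When all three hold, every interval $I$ and every $u\in Z$ satisfy
$$\sum_{t\in I}\big[\langle h_t,z_t-u\rangle-\eta\|\hat g_t-\hat g_{t-1}\|^2\big]\le\frac{D^2}{2\eta}+\eta\delta^2T^2+4\delta TD\le6\delta TD.$$
For the root or a left child, $\Lambda(I)=\Sigma_{k+2}(x_a,x_b)$. The lower bound in (11) now proves (c).

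**4°. Part (d).** For $t$ in a left child $(a,b]$, all earlier iterates in (10) have indices in $[a,t)$. The weight on $z_t$ is at most $1/w$. Induction gives $\|x_t-x_a\|\le(t-a)D/w$, and hence
$$w\|x_b-x_a\|\le|I|D.$$

Estimate the first $N^2$ terms of $\Sigma_{k+2}(x_a,x_b)$, and also $\nabla\phi(u)$, by trusted measurements. All the points involved have $\Delta\le N^5$ by convexity. The weights $q^i$ sum to $k+2\le N$, and the omitted weights sum to at most $Ne^{-N}$. The resulting error in the deficit is at most
$$\big((N+1)N^{-9}+30\kappa Ne^{-N}\big)|I|D\le\delta D|I|.$$

Estimate each $h_t$, $t\in I$, from $T/|I|$ fresh corrections. By (9), the estimate of $\sum_{t\in I}\langle h_t,z_t-u\rangle$ has variance at most $\delta^2D^2|I|^2/N^6$. By Chebyshev's inequality, its error exceeds $\delta D|I|$ with probability at most $N^{-6}$. The remaining terms of the deficit are stored exactly. ∎

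### B.2 Proof of Lemma 3

Put $x(s)=x_0+s(x'-x_0)$ and $\psi(s)=\phi(x(s))$, and let
$$\chi(s)=(1-s)\psi'(s)=\langle\nabla\phi(x(s)),x'-x(s)\rangle.$$
Convexity gives $\Delta(x(s))\le2+\psi'(s)_+$. By (7), one trusted measurement therefore estimates $\chi(s)$ with error at most $(1+\chi(s)_+)/10$. Call $s$ *steep* if its estimate exceeds $2N^3$. A steep point has $\chi\ge N^3$, and any other tested point has $\chi\le3N^3$.

Test the points $s_i=1-2^{-i}$ for $i=0,\dots,N$. For $i\ge1$ and $s\in[s_{i-1},s_i]$, we have $s-s_{i-1}\le1-s$. Convexity then gives
$$\psi(s)-\psi(s_{i-1})\le\chi(s)_+.\tag{15}$$
Also, $\psi$ changes by at most $240\kappa2^{-N}\le1$ on any interval of length $2^{-N}$. There are three cases.

- If no $s_i$ is steep, return $x'$.
- If $s_0$ is steep, return $x_0$.
- Otherwise let $s_i$ be the first steep point. Bisect $[s_{i-1},s_i]$ a total of $N$ times, keeping a steep right endpoint and a non-steep left endpoint. Return the point at the final right endpoint.

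In each case, summing (15) over the non-steep points gives
$$\phi(u)\le\phi(x_0)+3N^4+1\le f^*+N^5.$$
In the last two cases the returned point is steep, so $\langle\nabla\phi(u),x'-u\rangle\ge N^3$. ∎
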